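# Coverage for Free in Average Reward Reinforcement Learning for Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zooming analysis of average reward Lipschitz MDPs assumes that every policy covers the whole state space. We ask how much coverage follows from Lipschitz continuity and ergodicity alone, and answer the question to second order. If some policy gives a set stationary mass $m$, then uniformly random actions give it mass at least $m^{d_\mathcal A+1+o(1)}$, where $d_\mathcal A$ is the dimension of the action space. The leading exponent does not depend on the state dimension, the Lipschitz constant or the mixing rate. In the worst case the $o(1)$ term has exact order $\log\log\log(1/m)/\log\log(1/m)$. It follows that one trajectory of $T$ random actions yields an $\tilde{\mathcal O}(T^{-1/(d+2)})$-optimal policy, where $d$ is the state-action dimension. A simulator cannot improve this exponent. A local version of the coverage law shows that an agent that never plans its exploration has regret $\tilde{\mathcal O}(T^{1-1/(d_z+2)})$, where $d_z$ is the zooming dimension.

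## 1 Introduction

In reinforcement learning (RL), an agent controls a Markov decision process (MDP) with unknown transitions, and it learns only about the states that it reaches. On continuous spaces, the ability to reach states is often supplied by assumption. The zooming algorithm ZoRL of Kar and Singh (2025) is an example. Let $d_\mathcal S$ and $d_\mathcal A$ be the state and action dimensions, and let $d=d_\mathcal S+d_\mathcal A$. The regret of ZoRL is $\tilde{\mathcal O}(T^{1-1/d_{\rm eff}})$ with $d_{\rm eff}=2d_\mathcal S+d_z+3$, under four assumptions:

1. the reward is Lipschitz, and the kernel is Lipschitz in total variation;
2. all stationary deterministic policies are uniformly ergodic;
3. the transitions have densities with bounded derivatives;
4. every stationary distribution dominates a multiple of Lebesgue measure.

Kar and Singh remark that a condition like the fourth is needed in this setting. It is strong, since it excludes any system in which some region can be entered only by acting precisely. This suggests a question. *How much coverage do the first two assumptions provide by themselves?*

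For one transition the answer is simple. If an action leads to a set with probability $m$, then all actions within distance about $m$ lead there with probability $m/2$. A random action therefore succeeds with probability of order $m^{d_\mathcal A+1}$. But a set of stationary mass $m$ may lie at the end of a long path. Each step costs a constant factor, and mixing only limits the length to $\mathcal O(\log(1/m))$. One would thus expect an exponent that grows with the mixing time. We show that it does not grow.

### 1.1 Contributions

1. *A sharp coverage law.* Consider sets to which some policy gives stationary mass at least $m$. As $m\to0$, the least mass that random actions can give such a set is
$$m^{\,d_\mathcal A+1+\Theta\left(\frac{\log\log\log(1/m)}{\log\log(1/m)}\right)}$$
(Theorems 3.1 and 3.2). Continuity in the action determines the leading exponent. Continuity in the state keeps the losses from accumulating along a path.

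2. *Random actions match a simulator.* Under the first two assumptions, one trajectory of uniform actions attains the exponent that is optimal for learners with a generative model (Theorem 5.1 and Proposition 5.2).

3. *Zooming without planned exploration.* The law has a local form for policies that randomize only over surviving actions (Theorem 3.4). With it, a bandit-style elimination algorithm attains $d_{\rm eff}=d_z+2$ (Theorem 5.3). This improves the exponent of ZoRL on every instance, removes its last two assumptions, and needs no knowledge of the mixing constants.

These results concern exponents. Our constants are much larger than those of ZoRL, as discussed at the end of Section 5.

### 1.2 Past Works

*Lipschitz Bandits:* Zooming is due to Kleinberg et al. (2008). Slivkins (2014) obtains $d_{\rm eff}=d_z+2$ with contexts, and Perchet and Rigollet (2013) combine elimination with adaptive partitions. In these models actions do not affect which contexts arrive.

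*Lipschitz MDPs:* Cao and Krishnamurthy (2020) and Sinclair et al. (2023) prove episodic zooming bounds through optimism. Maran et al. (2024) obtain the optimal sample exponent for a fixed horizon with a generative model. Shah and Xie (2018) and Zhao and Lai (2023) learn discounted MDPs with finitely many actions from one trajectory, assuming that it covers the state space.

*Non-episodic RL:* Ortner and Ryabko (2012) use optimism on a fixed grid. Kar and Singh (2024) zoom in a policy class. To our knowledge, the bound of Kar and Singh (2025) is the best published one in terms of the state-action zooming dimension.

*Undirected Exploration:* Liu and Brunskill (2018) and Dann et al. (2022) give conditions under which random or $\epsilon$-greedy exploration is efficient. Simchowitz and Foster (2020) prove that naive exploration is optimal for linear quadratic control, and ask for broader classes with this property. Theorem 5.1 gives such a class, at the level of the exponent. Closest to our starting point, Bennett et al. (2024) use smoothness in the action to compare one step of any policy with one uniform step. Inequality (6) below is of that kind. Haußmann et al. (2026) study fitted Q-iteration under a smoothed coverage condition. We know of no earlier result that derives a comparison of stationary distributions with a universal exponent.

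## 2 Problem Setup

**Notation.** We write $\|\cdot\|$ for the maximum norm, $\mu(g)=\int g\,d\mu$, $\mathrm{sp}(g)=\sup g-\inf g$ and $\|\mu\|_{TV}=\sup_B|\mu(B)|$. All sets and maps are Borel. Constants, including those hidden by $\lesssim$, depend only on the dimensions, on $L,C,\alpha$ below, and on the parameters $c_0,u,v,\eta,c_z,d_z$ where these occur. The symbol $\tilde{\mathcal O}$ also hides powers of $\log(T/\delta)$.

Let $\mathcal S=[0,1]^{d_\mathcal S}$ and $\mathcal A=[0,1]^{d_\mathcal A}$, with $d_\mathcal S,d_\mathcal A\ge1$. As for ZoRL, the reward $r:\mathcal S\times\mathcal A\to[0,1]$ is known and the kernel $p$ is unknown. For $z=(s,a)$, put $Pg(z)=\int g(s')\,p(z,ds')$. Let $\Phi_{SD}$ be the set of stationary deterministic policies. The state kernel of a stationary, possibly randomized, policy $\pi$ is $P_\pi$.

**Assumption 2.1 (Lipschitz continuity).** For some $L\ge1$ and all $z,z'$, both $|r(z)-r(z')|$ and $\|p(z,\cdot)-p(z',\cdot)\|_{TV}$ are at most $L\|z-z'\|$.

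In particular, $Pg$ is $L\,\mathrm{sp}(g)$-Lipschitz for every bounded $g$.

**Assumption 2.2 (Uniform ergodicity).** There are $C<\infty$ and $\alpha\in(0,1)$ such that each $\phi\in\Phi_{SD}$ has a stationary distribution $\mu_\phi$ with $\|P_\phi^t(s,\cdot)-\mu_\phi\|_{TV}\le C\alpha^t$ for all $s$ and $t\ge0$.

These two assumptions hold throughout. Fix an integer $\tau\ge1$ with $C\alpha^\tau\le1/8$, and put $C_0=C/(1-\alpha)$ and $\Gamma=1+2C_0$.

Let $J(\phi)$ be the average reward, $J^\star=\sup_\phi J(\phi)$ and $\Delta(\phi)=J^\star-J(\phi)$. The regret is $\mathcal R(T)=TJ^\star-\sum_{t<T}r(s_t,a_t)$. Optimal discounted value functions have span at most $2C_0$ and are uniformly Lipschitz. Letting the discount tend to one gives a continuous $h$ with $\mathrm{sp}(h)\le2C_0$ and $J^\star+h(s)=\max_a(r+Ph)(s,a)$. Define
$$\mathrm{gap}(s,a)=J^\star+h(s)-(r+Ph)(s,a)\in[0,\Gamma].$$
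Integration against $\mu_\phi$ gives Lemma 4.1 of Kar and Singh (2025):
$$\Delta(\phi)=\int\mathrm{gap}(s,\phi(s))\,\mu_\phi(ds).\tag{1}$$

**Zooming dimension.** Let $c_z,d_z$ be such that, for every $y\in(0,1]$, the set $\{\mathrm{gap}\le y\}$ is covered by at most $c_zy^{-d_z}$ balls of radius $y$. Kar and Singh use a constant multiple of this radius, which changes only $c_z$.

## 3 Coverage Analysis

The *random policy* draws each action uniformly from $\mathcal A$. Its kernel is Feller on a compact space, so it has an invariant distribution $\mu_{\rm rand}$. Define
$$\varpi(m)=\frac{\log\log\log(1/m)}{\log\log(1/m)}\quad\text{for }0<m\le e^{-16},$$
and $\varpi(m)=\varpi(e^{-16})$ for larger $m$. This function is nondecreasing and tends to $0$ with $m$.

**Theorem 3.1 (Coverage law).** There are constants $c,K>0$ such that, for every $\phi\in\Phi_{SD}$ and every $B\subseteq\mathcal S$ with $m=\mu_\phi(B)>0$,
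$$\mu_{\rm rand}(B)\ge c\,m^{d_\mathcal A+1+K\varpi(m)}.$$

**Theorem 3.2 (Sharpness).** Fix $d_\mathcal S,d_\mathcal A$. For every sufficiently small $m$, there are an MDP with $L=2$, $C=1$, $\alpha=1/2$, a policy $\phi$ and a set $B$ such that
$$\mu_\phi(B)\ge m\qquad\text{and}\qquad\mu_{\rm rand}(B)\le m^{d_\mathcal A+1+\varpi(m)/3}.$$

Apply Theorem 3.1 to the upper level sets of $d\mu_\phi/d\mu_{\rm rand}$. It shows that this ratio is bounded in $L^q(\mu_{\rm rand})$, uniformly over policies and MDPs, for every $q<1+1/d_\mathcal A$. By Hölder's inequality and Theorem 3.2, there is no uniform bound at $q=1+1/d_\mathcal A$.

**Remark (Regarding Assumptions).** Wasserstein continuity in the state would not suffice. On $[0,1]$, move from $s$ to $s/2$ with probability $\alpha\,a(1)$, and to $1$ otherwise. The set $(0,2^{-i}]$ has mass $\alpha^i$ under the action $a(1)=1$, and mass $(\alpha/2)^i$ under random actions. The exponent $1+\log2/\log(1/\alpha)$ is unbounded as $\alpha\to1$.

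We prove Theorem 3.1 in a more general form, which the regret analysis needs.

**Definition 3.3 (Shadowing).** Let $c_0>0$, $u,v\ge0$ and $w:\mathcal S\to(0,1]$. A randomized stationary policy $\pi$ *shadows* $\phi$ if
$$\pi\big(s,\{a:\|a-\phi(s)\|\le x\}\big)\ge c_0\,x^u\min\{1,x/w(s)\}^v\qquad\text{for all }s\in\mathcal S,\ x\in(0,1].$$

The random policy shadows every $\phi$, with $c_0=1$, $u=d_\mathcal A$ and $v=0$.

**Theorem 3.4 (Local coverage law).** Suppose that $\pi$ shadows $\phi$, and let $\omega\ge\mu_\phi(w)$. Let $\nu$ be a probability measure with $\nu P_\pi\le4\nu$. Then, whenever $m=\mu_\phi(B)>0$,
$$\nu(B)\ge c\,m^{1+u+K\varpi(m)}\min\{1,m/\omega\}^v,$$
where the constants $c,K$ do not depend on $w$ or $\omega$. Hence, for every $\eta>0$,
$$\nu(B)\gtrsim m^{1+u+\eta}\min\{1,m/\omega\}^v.\tag{2}$$

*Proof sketch.* Sort the states by $d\nu/d\mu_\phi$ and cut them into layers of geometrically decreasing $\mu_\phi$-mass. Following the flow between level sets of a density is an idea of Lovász and Simonovits (1990).

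Step 1: Ergodicity forces mass to flow into the deep layers from shallower ones.

Step 2: A jump across $i$ layers costs the power predicted by the one-step calculation, times a factor polynomial in $i$. Many short jumps would spoil the exponent.

Step 3: Short jumps can supply a layer only if some state-action pair enters it with non-negligible probability. The laws $p(z,\cdot)$ have a finite net in total variation, so few layers have this property. All other layers are supplied by long jumps, whose extra cost per layer is small.

Appendix B contains the full proofs of Theorems 3.4 and 3.2. ∎

## 4 Algorithm

The inputs are $T$, $\delta\in(0,1)$ and $L$. Put
$$H=\lceil\log^2T\rceil,\qquad\bar\ell=\lceil\log_2T\rceil,\qquad\Lambda=\lceil(d+3)\log(2T/\delta)\rceil.$$

**Definition 4.1 (Cells).** A cell of level $\ell$ is a product $\xi\times\upsilon$ of dyadic cubes of side $2^{-\ell}$. State cubes $\xi$ are taken half-open so as to partition $\mathcal S$, and action cubes $\upsilon$ are closed. The cell lies *above* $s$ if $s\in\xi$.

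**Definition 4.2 (Menus).** A menu $\mathsf A$ is a set of level-$\bar\ell$ cells, with at least one above each state. Let $\mathsf A(s)$ be the set of actions $a$ for which $(s,a)$ lies in a menu cell. A cell above $s$ is *available at $s$* if it contains, or is contained in, a menu cell above $s$. The *full menu* consists of all level-$\bar\ell$ cells.

**Choosing Actions.** Time is divided into blocks. At state $s$, draw a level $\ell\ge0$ with probability $1/((\ell+1)(\ell+2))$. Select an available level-$\ell$ cell $\xi\times\upsilon$, and play a uniform action from $\upsilon\cap\mathsf A(s)$. There are two ways to select the cell.

- The *random rule* selects it uniformly. This is a stationary policy $\pi_{\mathsf A}$. For the full menu it is the random policy.
- The *balanced rule* selects one with the fewest visits in the current block.

The *mixed rule* chooses between these by a fair coin at every step. None of the rules considers where an action leads. Almost surely, no action falls on the boundary of a cube.

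**Estimating Values.** After block $i$, a cell of level $\ell$ is *ready* if it had at least $4^\ell\Lambda$ visits in that block. Let $\ell_i(s)$ be the largest $\ell\le\bar\ell$ for which all level-$\ell$ cells available at $s$ are ready, and put $b_i(s)=2^{-\ell_i(s)}$. Blocks have at least $\Lambda$ steps, so level $0$ always qualifies.

Let $\zeta$ be a menu cell above $s$, with center $z_\zeta$. Consider the first $4^{\ell_i(s)}\Lambda$ visits in block $i$ to the level-$\ell_i(s)$ cell containing $\zeta$. Let $\hat P_iV(\zeta)$ be the average of $V(s_{t+1})$ over these visits. Starting from $V_0^\pm=0$, set
$$\begin{aligned}Q_i^\pm(\zeta)&=r(z_\zeta)+\hat P_iV_{i-1}^\pm(\zeta)\pm3LH\,b_i(s),\\V_i^\pm(s)&=\mathrm{clip}_{[0,H]}\Big(\tfrac12V_{i-1}^\pm(s)+\tfrac12\max_{\zeta\in\mathsf A\text{ above }s}Q_i^\pm(\zeta)\Big).\end{aligned}\tag{3}$$
These bounds are used only to eliminate actions, in the manner of Even-Dar et al. (2006).

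> **Algorithm 1: Prune**$(\mathsf A,n,\text{rule})$
>
> 1. For $i=1,\dots,H$, play the rule for a block of $n$ steps and compute (3).
> 2. Return the menu of those $\zeta\in\mathsf A$ with $Q_H^+(\zeta)\ge Q_H^-(\zeta')-1/T$ for every $\zeta'\in\mathsf A$ above the same states.

> **Algorithm 2: Myopic Elimination**
>
> 1. Let $\mathsf A_1$ be the full menu.
> 2. For episodes $k=1,2,\dots$, until time $T$, set $n_k=2^kH\Lambda$ and $\mathsf A_{k+1}=\text{Prune}(\mathsf A_k,n_k,\text{mixed})$.

## 5 Regret Analysis

We first consider a learner that has no control over its data.

**Theorem 5.1.** Run Prune with the full menu, $n=\lfloor T/H\rfloor$ and the random rule. The data are then one trajectory of at most $T$ independent uniform actions, from any initial state. With probability at least $1-\delta$, every $\hat\phi\in\Phi_{SD}$ that takes its actions from the returned menu satisfies
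$$\Delta(\hat\phi)=\tilde{\mathcal O}\big(T^{-1/(d+2)}\big).$$

If $n<H\Lambda$, the bound is trivial and the full menu may be returned. The matching lower bound uses a standard testing argument, which we include for completeness.

**Proposition 5.2.** Suppose a learner draws $T$ samples from $p(z,\cdot)$ at adaptively chosen points $z$ and outputs $\hat\phi\in\Phi_{SD}$. Then $\mathbb E\Delta(\hat\phi)\gtrsim T^{-1/(d+2)}$ on some MDP with $L=C=1$ and $\alpha=1/2$.

**Theorem 5.3.** With probability at least $1-\delta$, Myopic Elimination has regret
$$\mathcal R(T)=\tilde{\mathcal O}\big(T^{1-1/(d_z+2)}\big).$$

*Proof sketch for Theorems 5.1 and 5.3.* Step 1: The loss after pruning is controlled by the largest stationary mean of the resolution $b_i$ (Lemma C.1). This plays the role of the policy diameter of Kar and Singh.

Step 2: For a loss of $\epsilon$, a region of mass $m$ needs resolution $\epsilon/m$, and hence about $(m/\epsilon)^{d+2}$ visits. Random actions visit it at rate $m^{d_\mathcal A+1+o(1)}$. Since $d_\mathcal A+1<d+2$, about $\epsilon^{-(d+2)}$ steps suffice for every $m$ (Lemma D.2).

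Step 3: After elimination, Theorem 3.4 replaces this comparison by $d_z+1<d_z+2$ (Lemma D.3).

Step 4: Step 3 gives a contracting recursion for the loss across episodes, which we sum. The full proofs are in Appendix E. ∎

**Remark (Regarding Constants).** The constant in Theorem 3.1 must be exponentially small in the problem parameters. Take $n+1$ equally spaced states, with $n\ge2$. Advance (or remain at the last state) with probability $(1-1/n)a(1)$, and otherwise return to the first. After linear interpolation, $L$ and $\tau$ are $\mathcal O(n)$. The last state has mass at least $1/4$ under $a(1)=1$, and at most $2^{-n}$ under random actions. Our learning bounds inherit such constants, and also absorb a very large threshold on $T$ from Lemma A.3. We claim no advantage over ZoRL at practical horizons.

## 6 Conclusion

Lipschitz continuity in total variation and uniform ergodicity already imply a coverage property, with exponent $d_\mathcal A+1$ and a correction of exact order $\varpi$. This exponent is smaller than the exponent of estimation, so the regions that are hard to reach do not determine the learning rate. Planned exploration can improve the constants in this class, but not the minimax sample exponent.

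# Supplementary Material

**Organization of the Appendix.** Appendix A collects three general lemmas. Appendix B proves the coverage theorems and uses only Lemma A.1. Appendices C and D analyze pruning and visit counts. Appendix E proves Theorems 5.1 and 5.3, and Appendix F proves Proposition 5.2.

In the learning bounds we may assume that $T$ exceeds any fixed constant, since smaller $T$ is absorbed into $\tilde{\mathcal O}$. In particular, $\bar\ell\le H$, $T\le4^H$ and $\alpha^H\le1/T$.

## A General Results for MDPs

**Lemma A.1.** Let $\theta\in(0,1]$, and let $W_1,W_2,\dots$ be disjoint sets. Then $\sup_zp(z,W_i)>\theta$ for at most $N(\theta):=(2/\theta)\lceil2L/\theta\rceil^d$ indices $i$.

*Proof.* Take a $\theta/(2L)$-net of $\mathcal S\times\mathcal A$ with $\lceil2L/\theta\rceil^d$ points, and add up the laws $p(z,\cdot)$ over the net. The sum has total mass $\lceil2L/\theta\rceil^d$ and gives each such $W_i$ mass more than $\theta/2$. ∎

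For a menu $\mathsf A$, define
$$\mathsf Mg(s)=\max_{a\in\mathsf A(s)}Pg(s,a),\qquad\|g\|_{\mathsf A}=\sup\{\mu_\phi(|g|):\phi(s)\in\mathsf A(s)\text{ for all }s\}.$$
Both are subadditive, and both are monotone on nonnegative functions. Borel maximizers and minimizers exist, because $Pg$ is continuous and $\mathsf A(s)$ is compact and piecewise constant in $s$.

**Lemma A.2.** Let $g:\mathcal S\to[0,1]$.

(i) For every $\epsilon>0$ there is $f$ with $|f|\le C_0$ and $g+\mathsf Mf-f\le\|g\|_{\mathsf A}+\epsilon$.

(ii) For $0\le j\le H$, we have $\|\mathsf M^jg\|_{\mathsf A}\le2H\|g\|_{\mathsf A}+2C_0C\alpha^H$.

*Proof.* (i) For $\gamma\in(0,1)$, solve $V=g+\gamma\mathsf MV$ and let $\phi$ attain the maximum. Then $V=\sum_t\gamma^tP_\phi^tg$. Hence $f=V-\mu_\phi(g)/(1-\gamma)$ satisfies $|f|\le C_0$ and $g+\gamma\mathsf Mf-f=\mu_\phi(g)$. Choose $\gamma$ with $(1-\gamma)C_0\le\epsilon$.

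(ii) Let $\phi$ obey the menu, and draw $s_0$ from $\mu_\phi$. Play maximizing actions for $j$ steps, so that $\mathbb Eg(s_j)=\mu_\phi(\mathsf M^jg)$. Then play $\phi$ for $H$ steps. By (i),
$$\mathbb Eg(s_j)\le\sum_{t<j+H}\mathbb Eg(s_t)\le2H(\|g\|_{\mathsf A}+\epsilon)+\mathbb Ef(s_0)-\mathbb Ef(s_{j+H}).$$
The laws of $s_0$ and $s_{j+H}$ are within $C\alpha^H$ in total variation. Let $\epsilon\to0$. ∎

The next lemma is a continuous-space version of the contraction given by the aperiodicity transformation (Federgruen et al., 1978). Put
$$\mathcal TV(s)=\tfrac12V(s)+\tfrac12\max_{a\in\mathsf A(s)}(r+PV)(s,a).$$

**Lemma A.3.** There are constants $n_0\in\mathbb N$ and $\chi>0$, independent of the menu, such that $\mathrm{sp}(\mathcal T^nV-\mathcal T^nV')\le(1-\chi)^{\lfloor n/n_0\rfloor}\mathrm{sp}(V-V')$.

*Proof.* The differences $g_i=\mathcal T^iV-\mathcal T^iV'$ satisfy
$$\tfrac12g_i(s)+\tfrac12\min_{a\in\mathsf A(s)}Pg_i(s,a)\le g_{i+1}(s)\le\tfrac12g_i(s)+\tfrac12\mathsf Mg_i(s).\tag{4}$$
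So their spans do not increase. Rescale the sequence affinely so that $\inf g_0=0$ and $\sup g_0=1$. This preserves (4). Put $\theta=1/(16\tau)$, $n_0=\lfloor N(\theta)\rfloor+1$, and
$$F_i=\{g_i\le\theta^{i+1}\},\qquad F_i'=\{1-g_i\le\theta^{i+1}\}.$$

Let $s\in F_{i+1}$. By (4), $s\in F_i$, and the minimizing action has $Pg_i(s,a)\le2\theta^{i+2}$. Markov's inequality gives $p(s,a,F_i^c)\le2\theta$. The same holds for the primed sets, with the maximizing action.

The sets $W_i=(F_i\setminus F_{i+1})\cup(F_i'\setminus F_{i+1}')$ are disjoint. By Lemma A.1, some $i<n_0$ has $\sup_zp(z,W_i)\le\theta$. Hence a single $\phi\in\Phi_{SD}$ leaves each of the disjoint sets $F_{i+1}$ and $F_{i+1}'$ with probability at most $3\theta$ per step. If both were nonempty, each would have $\mu_\phi$-mass at least $1-3\theta\tau-1/8>1/2$. So one is empty, and $\mathrm{sp}(g_{n_0})\le1-\theta^{n_0+1}$. Iterating proves the claim. ∎

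## B Proofs of the Coverage Theorems

### B.1 Proof of Theorems 3.4 and 3.1

Write $\mu=\mu_\phi$ and $q=1+u+v$. Attach an independent uniform label in $[0,1]$ to every state. That is, replace $\mu$, $\nu$ and each $p(z,\cdot)$ by its product with Lebesgue measure. The policies and $w$ ignore the label. The hypotheses, the mixing bound at time $\tau$ and Lemma A.1 remain valid, and $\mu$ now has no atoms.

Define the flow $\mathrm{Fl}(E,F)=\int_EP_\phi(s,F)\,\mu(ds)$.

**Step 1: Three basic inequalities.** Let $\mu(F)\le1/2$. In the stationary chain, $\mathbb P(s_0\in F,s_\tau\in F)\le\frac58\mu(F)$. Therefore $\mathbb P(s_0\notin F,s_\tau\in F)\ge\frac38\mu(F)$. Such a path enters $F$ in one of its $\tau$ steps, so
$$\mathrm{Fl}(F^c,F)\ge\mu(F)/(4\tau).\tag{5}$$

Next let $0\le g\le1$ and $Y=P_\phi g$. If $\|a-\phi(s)\|\le Y(s)/(2L)$, then $Pg(s,a)\ge Y(s)/2$. Shadowing and $\nu P_\pi\le4\nu$ give
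$$\nu(g)\ge\tfrac14\nu(P_\pi g)\gtrsim\int Y^{1+u}\min\{1,Y/w\}^v\,d\nu.\tag{6}$$

Since $w\le1$, Jensen's inequality gives $\nu(g)\gtrsim\nu(P_\phi g)^q$. If $\mu(F)\ge1/2$, then $P_\phi^\tau\mathbf 1_F\ge3/8$. Iterating $\tau$ times yields
$$\nu(F)\gtrsim1\qquad\text{whenever }\mu(F)\ge1/2.\tag{7}$$

**Step 2: Layers.** Let $\rho$ be the density with respect to $\mu$ of the absolutely continuous part of $\nu$. Set $\rho=\infty$ on a $\mu$-null set carrying the singular part. Put $\beta=1+1/(8\tau)$ and $m_k=\beta^{-k}$.

Order the points by $\rho$, breaking ties by the label. Let $F_0$ be the whole space. For $k\ge1$, let $F_k$ be an initial segment with $\mu(F_k)=m_k$. These sets are nested, and there are finite $y_k$ with $\rho\le y_k$ on $F_k$ and $\rho\ge y_k$ off $F_k$. The layers $E_k=F_{k-1}\setminus F_k$ are disjoint, and
$$\mu(E_k)=\frac{m_k}{8\tau},\qquad\nu\ge y_k\mu\ \text{ on }F_k^c,\qquad\nu(F_k)\le y_km_k.$$

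Define $G(m)=m^u\min\{1,m/\omega\}^v$ and $x_k=y_k/G(m_k)$. We will bound $x_k$ from below. If $k\ge1$ and $m_k>1/2$, then (7) gives $x_k\ge\nu(F_k)\gtrsim1$.

**Step 3: The cost of a jump.** We claim that, for $1\le j\le k$ and $\theta\in(0,1]$,
$$\mathrm{Fl}(E_j,F_k)\ge\theta m_k\quad\Longrightarrow\quad x_k\gtrsim\theta^qx_j.\tag{8}$$

Let $Y=P_\phi\mathbf 1_{F_k}$. Remove from $E_j$ the points with $Y<\theta m_k/(4m_j)$, and those with $Y<\theta m_kw/(4\omega)$. Each group contributes at most $\theta m_k/4$ to the flow, because $\mu(E_j)\le m_j$ and $\mu(w)\le\omega$. The remaining set $E'$ thus has $\int_{E'}Y\,d\mu\ge\theta m_k/2$.

On $E'$, using $w\le1$,
$$Y\ge\frac\theta4\,\frac{m_k}{m_j},\qquad\min\Big\{1,\frac Yw\Big\}\ge\min\Big\{1,\frac\theta4\,\frac{m_k}{\min\{m_j,\omega\}}\Big\}\ge\frac\theta4\,\frac{\min\{m_k,\omega\}}{\min\{m_j,\omega\}}.$$
So $Y^u\min\{1,Y/w\}^v\ge(\theta/4)^{u+v}G(m_k)/G(m_j)$ on $E'$. By (6),
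$$y_km_k\ge\nu(F_k)\gtrsim y_j\,\theta^{u+v}\,\frac{G(m_k)}{G(m_j)}\,\theta m_k.$$
This is (8).

**Step 4: Most jumps are long.** Fix an integer $I\ge2$, and put $\theta_I=\beta^{-I}/(18\tau)$. Call $k$ *regular* if $\sup_zp(z,E_{k+1})\le\theta_I$. By Lemma A.1, at most $N(\theta_I)\lesssim\beta^{I(d+1)}$ indices are not regular.

Let $m_k\le1/2$. Since $\mathrm{Fl}(E_k,F_k)\le\mu(E_k)$, inequality (5) gives
$$\sum_{1\le j\le k-1}\mathrm{Fl}(E_j,F_k)\ge\frac{m_k}{8\tau}.$$

Suppose also that $k$ is regular. By stationarity, the total flow into $E_{k+1}\subseteq F_k$ equals $\mu(E_{k+1})\ge m_k/(9\tau)$. The part that comes from $F_{\max\{k-I,0\}}$ is at most $\theta_I\beta^Im_k=m_k/(18\tau)$. Hence
$$\sum_{1\le j\le k-I}\mathrm{Fl}(E_j,F_k)\ge\frac{m_k}{18\tau}.$$

Since $\sum_ii^{-2}<2$, in either sum some term is at least $m_k/(36\tau(k-j)^2)$. By (8), there is an index $j(k)\in\{1,\dots,k-1\}$ with
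$$x_k\ge\big(2(k-j(k))\big)^{-K_1}x_{j(k)},\qquad\text{and }k-j(k)\ge I\text{ if }k\text{ is regular}.\tag{9}$$
The constant $K_1$ does not depend on $I$.

**Step 5: Adding the costs.** Let $n$ be large, and choose $I=\lfloor\log_\beta n/(2d+2)\rfloor$. Follow the strictly decreasing sequence $n,j(n),j(j(n)),\dots$ until it reaches an index $k$ with $m_k>1/2$. There $x_k\gtrsim1$.

At most $\mathcal O(\sqrt n)$ jumps start at an index that is not regular. By (9), each adds at most $K_1\log(2n)$ to $\log(1/x_n)$. Every other jump has a length $i\ge I$, and adds at most $K_1\log(2i)\le K_1i\log(2I)/I$. The lengths sum to at most $n$. Therefore
$$\log\frac1{x_n}\lesssim1+\sqrt n\log n+\frac{n\log(2I)}I\lesssim\frac{n\log\log n}{\log n}.$$
For bounded $n$, (9) gives $x_n\gtrsim1$. Thus $y_n\gtrsim m_n^{K\varpi(m_n)}G(m_n)$ for all $n\ge1$.

Finally, choose $n$ with $m/4\le m_n\le m/2$. Then
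$$\nu(B)\ge y_n\,\mu(B\setminus F_n)\ge y_nm/2\gtrsim m^{1+K\varpi(m)}G(m).$$
This proves Theorem 3.4. Theorem 3.1 is the case $\nu=\mu_{\rm rand}$, $u=d_\mathcal A$, $v=0$. ∎

### B.2 Proof of Theorem 3.2

Put $\ell=\log_2(1/m)$ and $I=\lceil\log_2\ell\rceil+2$. Take $m$ small enough that $10\le I\le\ell-2$. Let $Z_n$ count the ways to write $n$ as an ordered sum of integers that are all at least $I$.

For $n\ge I$, the sequence $Z_n$ is nondecreasing, and $1\le Z_n\le\sum_{k\le n/10}\binom nk\le2^{n/2}$. Let $n$ be the largest integer with $2^{-n-1}Z_n\ge m$. Then
$$\ell-2\le n\le2\ell,\qquad2^{-n}Z_n<4m.$$

Let $e_i=(i/n,0,\dots,0)$ for $0\le i\le n$. From a state with first coordinate $i/n$, under action $a$, draw $X$ uniformly from $(0,1)$. Let $j$ be the integer with $X\in[2^{-j},2^{1-j})$. Move to $e_{i+j}$ if $j\ge I$, $i+j\le n$ and $X\ge\|a\|$. Otherwise move to $e_0$. Extend the kernel by linear interpolation in the first coordinate, and take $r=0$.

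Every transition law gives $e_0$ mass at least $1-2^{1-I}\ge1-1/n$. So the kernel is $1$-Lipschitz in $s$, and Assumption 2.2 holds with $C=1$ and $\alpha=1/2$. Coupling through $X$ shows that it is $1$-Lipschitz in $a$. Hence $L=2$ is valid.

Suppose a policy makes each admissible jump of length $j$ with probability $p_j$. By the balance equations, the stationary mass of $e_n$ is that of $e_0$ times $\sum\prod_kp_{j_k}$, where the sum runs over the $Z_n$ decompositions $n=j_1+j_2+\cdots$.

For $\phi\equiv0$ we have $p_j=2^{-j}$, so $\mu_\phi(\{e_n\})\ge\frac122^{-n}Z_n\ge m$. For random actions,
$$p_j=\int_{2^{-j}}^{2^{1-j}}x^{d_\mathcal A}dx\le2^{d_\mathcal A}2^{-j(d_\mathcal A+1)}.$$
A decomposition has at most $n/I$ parts. Therefore
$$\mu_{\rm rand}(\{e_n\})\le2^{d_\mathcal An/I}2^{-n(d_\mathcal A+1)}Z_n\le(4m)^{d_\mathcal A+1}\big(2^{n/I}/Z_n\big)^{d_\mathcal A}.$$

We may choose $\lfloor n/(2I)\rfloor-1$ parts freely from $\{I,\dots,2I-1\}$, and use the remainder as the last part. So $Z_n\ge I^{n/(2I)-2}$, and
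$$\log_2\big(Z_n/2^{n/I}\big)\ge\big(\tfrac12-o(1)\big)\,\ell\,\varpi(m).$$
Since $d_\mathcal A\ge1$, the theorem follows with $B=\{e_n\}$. ∎

## C Properties of Prune

A menu is *valid* if $a\in\mathsf A(s)$ whenever $\mathrm{gap}(s,a)=0$. Define its *width* and *loss* by
$$w_{\mathsf A}(s)=\max\Big\{\frac1T,\ \max_{a\in\mathsf A(s)}\frac{\mathrm{gap}(s,a)}\Gamma\Big\}\in(0,1],\qquad\omega(\mathsf A)=\|w_{\mathsf A}\|_{\mathsf A}.$$

**Lemma C.1.** Run Prune on a valid menu $\mathsf A$. With probability at least $1-8H(2T)^de^{-2\Lambda}$, its output $\mathsf A'$ is valid and
$$\omega(\mathsf A')\lesssim H^4\max_{i\le H}\|b_i\|_{\mathsf A}.$$

*Proof.* The functions $V_{i-1}^\pm$ take values in $[0,H]$ and are determined before block $i$. Fix a block, a sign and a cell of level $\ell\le\bar\ell$. Consider the average of $V_{i-1}^\pm(s_{t+1})-PV_{i-1}^\pm(s_t,a_t)$ over the first $4^\ell\Lambda$ visits. By the Azuma–Hoeffding inequality, the probability that the cell is ready and this average exceeds $H2^{-\ell}$ in absolute value is at most $2e^{-2\Lambda}$. There are at most $2(2T)^d$ cells. We work outside the union of these events.

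By Assumption 2.1, for every menu cell $\zeta$ and every $z=(s,a)\in\zeta$,
$$\big|r(z_\zeta)+\hat P_iV_{i-1}^\pm(\zeta)-(r+PV_{i-1}^\pm)(z)\big|\le(L+H+LH)\,b_i(s)\le3LH\,b_i(s).\tag{10}$$
Let $V_i=\mathcal T^i0$ and $Q_i=r+PV_{i-1}$. Since $0\le V_i\le H$, induction with (10) gives
$$V_i^-\le V_i\le V_i^+,\qquad Q_i^-(\zeta)\le Q_i(z)\le Q_i^+(\zeta).$$

Put $b=\max_ib_i$ and $D_i=V_i^+-V_i^-$. Let $W_i(s)$ be the largest value of $Q_i^+-Q_i^-$ over menu cells above $s$. By (10), $W_i\le\mathsf MD_{i-1}+12LHb$. Also $D_i\le\frac12D_{i-1}+\frac12W_i$. By induction,
$$\max\{D_i,W_i\}\le12LH\sum_{j<i}\mathsf M^jb.$$
Lemma A.2(ii) and $b\ge1/(2T)$ now give
$$\|W_H\|_{\mathsf A}\lesssim H^3\|b\|_{\mathsf A}\le H^4\max_i\|b_i\|_{\mathsf A}.\tag{11}$$

Validity gives $\mathcal Th=h+J^\star/2$. By Lemma A.3, $\mathrm{sp}(V_{H-1}-h)\le1/T$ for large $T$. Hence, for all $s,a,a'$,
$$\big|Q_H(s,a)-Q_H(s,a')-\mathrm{gap}(s,a')+\mathrm{gap}(s,a)\big|\le1/T.$$
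So every menu cell containing a point of zero gap is kept, and $\mathsf A'$ is valid.

Let a kept cell $\zeta$ contain $(s,a)$. Let $\zeta^\star\in\mathsf A$ contain a point $(s,a^\star)$ of zero gap. The rule for keeping $\zeta$ gives
$$\mathrm{gap}(s,a)\le Q_H^+(\zeta^\star)-Q_H^-(\zeta)+1/T\le2W_H(s)+2/T.$$
Thus $w_{\mathsf A'}\le2W_H+2/T$. Since $\mathsf A'\subseteq\mathsf A$, the claim follows from (11). ∎

## D Guarantee on Number of Visits

Fix a menu $\mathsf A$ and a block of length $n$, with $H\Lambda\le n\le T$. Probabilities are conditional on the history before the block, and we write $b$ for its resolution $b_i$. With $\pi=\pi_{\mathsf A}$, put
$$\nu_s=\tfrac34\sum_{j\ge0}4^{-j}P_\pi^j(s,\cdot),\qquad\underline\nu(B)=\inf_s\nu_s(B).$$
Each $\nu_s$ is a probability measure with $\nu_sP_\pi\le4\nu_s$. So (2) applies to $\underline\nu$.

**Lemma D.1.** Use the random or the mixed rule, and fix $B\subseteq\mathcal S$, $\sigma\in(0,1]$ and $x\ge1$. Suppose each step is marked or not when it is played. Suppose that, given the history up to $s_t$, step $t$ is marked with probability at least $\sigma\mathbf 1_B(s_t)$. Then, with probability at least $1-e^{-x}$, the number $N$ of marked steps satisfies
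$$\underline\nu(B)\le\frac{9H(N+x)}{\sigma n}.$$

*Proof.* Divide the block into $\lfloor n/H\rfloor\ge n/(2H)$ windows of length $H$. At every step the conditional law of the action dominates $\frac12\pi(s_t,\cdot)$. A window that starts at $s$ therefore contains a mark with conditional probability at least
$$\sigma\max_{j<H}2^{-j}P_\pi^j(s,B)\ge\frac\sigma2\sum_{j<H}4^{-j}P_\pi^j(s,B)\ge\frac\sigma2\big(\underline\nu(B)-4^{-H}\big)_+=:p_0.$$
Hence $\mathbb Ee^{-N}\le\exp(-p_0n/(4H))$. By Markov's inequality, $N\ge p_0n/(4H)-x$ with probability at least $1-e^{-x}$. Rearrange, and use $4^{-H}\le1/n$. ∎

**Lemma D.2.** For the full menu and the random rule, with probability at least $1-\bar\ell e^{-\Lambda}$,
$$\|b\|_{\mathsf A}\lesssim H\,(H\Lambda/n)^{1/(d+2)}.$$

*Proof.* Fix $1\le\ell\le\bar\ell$. Consider families $\mathcal K$ of level-$\ell$ cells with at most one cell above each state. There are $(1+2^{\ell d_\mathcal A})^{2^{\ell d_\mathcal S}}\le\exp(2^{\ell d_\mathcal S}\Lambda)$ such families. Let $B_{\mathcal K}$ be the projection of $\bigcup\mathcal K$ on $\mathcal S$, and mark the visits to $\bigcup\mathcal K$. Apply Lemma D.1 with $\sigma=2^{-\ell d_\mathcal A}$ and $x=2^{\ell d_\mathcal S+1}\Lambda$. Its conclusion holds for all $\mathcal K$ at once with probability at least $1-e^{-\Lambda}$.

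Now let $\mathcal K$ contain one unready cell above each state cube that has one. Then $N\le2^{\ell d_\mathcal S}4^\ell\Lambda$ and $\{b>2^{-\ell}\}\subseteq B_{\mathcal K}$. Apply (2) with $u=d_\mathcal A$, $v=0$ and $\eta=d_\mathcal S+1$. For every $\phi$,
$$\mu_\phi(b>2^{-\ell})^{d+2}\lesssim\underline\nu(B_{\mathcal K})\lesssim2^{\ell(d+2)}H\Lambda/n.$$
The claim follows by integrating $b\le1/T+\sum_{\ell=1}^{\bar\ell}2^{1-\ell}\mathbf 1\{b>2^{-\ell}\}$. ∎

**Lemma D.3.** Let $R\ge1$, and put $\epsilon(n)=(H^2\Lambda R^{2d}/n)^{1/(d_z+2)}$. For any menu and the mixed rule, with probability at least $1-\bar\ell e^{-\Lambda}$,
$$\|b\|_{\mathsf A}\lesssim\omega(\mathsf A)/R+H\epsilon(n).$$

*Proof.* Write $w=w_{\mathsf A}$ and $\omega=\omega(\mathsf A)$.

**Step 1: Counting cells.** For $R'\ge1$, let $\mathcal C_\ell(R')$ be the set of level-$\ell$ cells that meet $\{\mathrm{gap}\le y\}$, where $y=\Gamma R'2^{-\ell}$. If $y\le1$, this set is covered by at most $c_z2^{\ell d_z}$ balls of radius $y$, and each meets $\mathcal O(R'^d)$ cells. If $y>1$, there are only $2^{\ell d}\le(\Gamma R')^d$ cells. In both cases,
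$$|\mathcal C_\ell(R')|\lesssim R'^d\,2^{\ell d_z}.\tag{12}$$
If $w(s)\le R'2^{-\ell}$, then every level-$\ell$ cell available at $s$ belongs to $\mathcal C_\ell(R')$.

**Step 2: Shadowing.** Let $\phi$ obey the menu. Given $x\in(0,1]$, choose $\ell$ with $x/2<2^{-\ell}\le x$. Some available level-$\ell$ cell contains $(s,\phi(s))$. By (12) with $R'=\max\{1,2^\ell w(s)\}$, the random rule selects it with probability
$$\gtrsim(\ell+2)^{-2}x^{d_z}\min\{1,x/w(s)\}^d.$$
Since $(\ell+2)^{-2}\gtrsim\sqrt x$, the policy $\pi$ shadows $\phi$ with $u=d_z+\frac12$, $v=d$ and a constant $c_0$ independent of $T$ and the menu. Taking $\eta=\frac12$ in (2),
$$\mu_\phi(B)^{d_z+2}\min\{1,\mu_\phi(B)/\omega\}^d\lesssim\underline\nu(B).\tag{13}$$

**Step 3: Unready cells.** Fix $1\le\ell\le\bar\ell$, and put $\mathcal C=\mathcal C_\ell(R)$. For $\mathcal K\subseteq\mathcal C$, let
$$B_{\mathcal K}=\{s:w(s)\le R2^{-\ell}\text{ and some cell of }\mathcal K\text{ is available at }s\}.$$
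Mark step $t$ if $s_t\in B_{\mathcal K}$, the balanced rule is used, and level $\ell$ is drawn. Apply Lemma D.1 with $\sigma=1/(2(\ell+1)(\ell+2))\gtrsim1/H$ and $x=|\mathcal C|+\Lambda$. Its conclusion holds for all $\mathcal K$ at once with probability at least $1-e^{-\Lambda}$.

Now let $\mathcal K$ consist of the cells of $\mathcal C$ that are unready at the end of the block, and write $B_\ell=B_{\mathcal K}$. At a marked step, the balanced rule visits a cell of $\mathcal C$ that has had fewer than $4^\ell\Lambda$ visits. So $N\le|\mathcal C|4^\ell\Lambda$, and (12) gives
$$\underline\nu(B_\ell)\lesssim H^2\Lambda R^d2^{\ell(d_z+2)}/n.$$
By (13), either $\mu_\phi(B_\ell)\le\omega/R$ or $\mu_\phi(B_\ell)\lesssim2^\ell\epsilon(n)$.

**Step 4: Summing over levels.** If $b(s)=2^{1-\ell}$ with $\ell\le\bar\ell$, then either $w(s)>R2^{-\ell}$ or $s\in B_\ell$. Hence
$$b\le\frac1T+\frac{2w}R+\sum_{\ell=1}^{\bar\ell}2^{1-\ell}\mathbf 1_{B_\ell}.$$
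Integrate against $\mu_\phi$ and take the supremum over $\phi$. ∎

## E Regret Analysis

There are at most $T$ blocks, and $e^{-\Lambda}\le\delta(2T)^{-d-3}$. So the failure probabilities in Lemmas C.1, D.2 and D.3, together with those of the martingale bounds below, sum to less than $\delta$. We work outside these events.

### E.1 Proof of Theorem 5.1

The full menu is valid. Let $\mathsf A'$ be the output. By (1) and Lemmas C.1 and D.2,
$$\Delta(\hat\phi)\le\Gamma\,\omega(\mathsf A')\lesssim H^5\big(H^2\Lambda/T\big)^{1/(d+2)}.\qquad∎$$

### E.2 Proof of Theorem 5.3

If $Hn_1\ge T$, the regret is at most $Hn_1=\tilde{\mathcal O}(1)$. Otherwise there are $\mathcal O(\log T)$ episodes, and each one that starts has $Hn_k\le2T$.

**Bounding the loss of the menus.** Put $\omega_k=\omega(\mathsf A_k)$, and take $R=H^5$ in Lemma D.3. By Lemma C.1 all menus are valid. Moreover, for a constant $K_2\ge1$ and large $T$, every completed episode satisfies
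$$\omega_{k+1}\le K_2H^4\big(\omega_k/R+H\epsilon(n_k)\big)\le\tfrac14\omega_k+K_2H^5\epsilon(n_k).$$
We have $\omega_1\le1\le\epsilon(n_1)$ and $\epsilon(n_k)\le2\epsilon(n_{k+1})$. By induction,
$$\omega_k\le4K_2H^5\epsilon(n_k)=\tilde{\mathcal O}\big(n_k^{-1/(d_z+2)}\big).\tag{14}$$

**Regret decomposition.** By the definition of the gap,
$$\mathcal R(T)=\underbrace{\sum_{t<T}\mathrm{gap}(s_t,a_t)}_{(a)}+\underbrace{\sum_{t<T}\big(Ph(s_t,a_t)-h(s_{t+1})\big)+h(s_T)-h(s_0)}_{(b)}.$$

**Bounding (a).** Apply Lemma A.2(i) to $g=w_{\mathsf A_k}$, with tolerance $1/T$. It gives a function $f$, determined before episode $k$, with $|f|\le C_0$ and
$$\mathrm{gap}(s_t,a_t)/\Gamma\le\omega_k+1/T+f(s_t)-Pf(s_t,a_t)$$
throughout that episode. Telescope and apply the Azuma–Hoeffding inequality. With probability at least $1-e^{-\Lambda}$, the episode contributes $\mathcal O(Hn_k\omega_k+\sqrt{T\Lambda})$. By (14), the sum over episodes is $\tilde{\mathcal O}(T^{1-1/(d_z+2)})$.

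**Bounding (b).** Since $\mathrm{sp}(h)\le2C_0$, the same inequality gives $(b)\lesssim\sqrt{T\Lambda}$ with probability at least $1-e^{-\Lambda}$. Adding the two bounds proves the theorem. ∎

## F Proof of Proposition 5.2

Use cells of a dyadic side $x\le1/4$, and let $r(s,a)=s(1)$. For a cell $\xi\times\upsilon$, let $\vartheta_{\xi,\upsilon}(z)$ be the distance from $z$ to the boundary of the cell if $z$ lies in it, and $0$ otherwise.

Independently for each $\xi$, select no cell with probability $1/2$, and otherwise select one cell $\xi\times\upsilon$ uniformly. Let $\vartheta$ be the sum of the selected functions. It is $1$-Lipschitz, with $0\le\vartheta\le x/2$. Give $p(z,\cdot)$ the density $1+\vartheta(z)(2s'(1)-1)$. Both assumptions hold with the stated constants. Every stationary density is within $x/2$ of $1$, so
$$J(\phi)=\tfrac12+\tfrac16\int\vartheta(s,\phi(s))\,ds+\mathcal O(x^2).$$

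Put $M=\int_\xi\mathrm{dist}(s,\partial\xi)\,ds=x^{d_\mathcal S+1}/(2d_\mathcal S+2)$, and define
$$\Theta_{\xi,\upsilon}(\phi)=M^{-1}\int_\xi\vartheta_{\xi,\upsilon}(s,\phi(s))\,ds.$$
Then $\sum_\upsilon\Theta_{\xi,\upsilon}\le1$, and playing the center of $\upsilon$ on $\xi$ gives $\Theta_{\xi,\upsilon}=1$.

Fix $\xi$. Let $\mathbb P_0$ be the law given that no cell is selected there, and $\mathbb P_\upsilon$ the law given that $\xi\times\upsilon$ is selected. Let $N_{\xi,\upsilon}$ count the queries in the interior of $\xi\times\upsilon$, and put $N_\xi=\sum_\upsilon N_{\xi,\upsilon}$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_\upsilon)\le x^2\,\mathbb E_0N_{\xi,\upsilon}$ for the learner's observations and output. Also $\mathbb E_0N_\xi\le2\,\mathbb EN_\xi$. By the inequalities of Pinsker and Jensen,
$$x^{d_\mathcal A}\sum_\upsilon\mathbb E_\upsilon\Theta_{\xi,\upsilon}(\hat\phi)\le x^{d_\mathcal A}+\sqrt{x^{d_\mathcal A+2}\,\mathbb EN_\xi}.$$

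The average of the right side over $\xi$ is at most $x^{d_\mathcal A}+\sqrt{x^{d+2}T}$. This is at most $1/2$ when $x^{d+2}T\le1/16$. Comparing $\hat\phi$ with the policy that plays the selected centers gives
$$\mathbb E\Delta(\hat\phi)\ge\frac{x}{48(d_\mathcal S+1)}-\mathcal O(x^2).$$
Take $x$ within a factor of two of a sufficiently small constant times $T^{-1/(d+2)}$. Some MDP in the support of the prior then satisfies the claim. ∎
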